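# Upgrading Approximate Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show how to replace any approximately differentially private mechanism by a single mechanism that satisfies any prescribed collection of pure and approximate guarantees, and we determine the worst-case sample cost up to a constant factor. If the original mechanism uses $n$ records of $d$ bits, then pure $\varepsilon$-DP costs $O(nd/\varepsilon)$ records, whatever the task and output space. If its $\delta$ is polynomially small, then $O(n/\varepsilon)$ records give $(\varepsilon,\delta)$-DP, Rényi DP, and $\varepsilon d$-DP at once. Earlier general conversions were quadratic in $n$ or depended on the size of the output space.

## 1 Introduction

Many algorithms in differential privacy (DP) [11] come with a single $(\varepsilon,\delta)$ guarantee, which permits an arbitrary disclosure with probability $\delta$. Rényi DP [21] and concentrated DP [7] control the whole tail of the privacy loss, and pure DP bounds the loss outright. Sometimes there is no need to choose. Joseph, Kulesza, and Yu [17] calibrate the $\ell_2$ mechanism to $(\varepsilon,\delta)$-DP and find empirically that its error is lower than the Gaussian mechanism's. The same mechanism also has a pure guarantee, with a larger parameter that grows with the dimension.

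Their analysis depends on the geometry of one noise distribution. We ask how much of its conclusion holds in general. Given an arbitrary approximately private mechanism, can we keep its behavior and add a pure guarantee, a Rényi guarantee, or a much smaller $\delta$? How much more data does this take?

### 1.1 Contributions

We answer these questions for all combinations of guarantees. A *specification* is a nonempty set $\mathcal G$ of pairs $(\varepsilon,\delta)$ with $\delta\ge0$ and $\varepsilon_*:=\min(1,\inf_{\mathcal G}\varepsilon)>0$. A mechanism *satisfies* $\mathcal G$ if it is $(\varepsilon,\delta)$-DP for every pair in $\mathcal G$. Define

$$\Gamma(p)=\inf_{(\varepsilon,\delta)\in\mathcal G}\,(e^\varepsilon p+\delta),\qquad \tau(D)=\min\{j:\Gamma^{j}(e^{-D})\ge1\},$$

where $\Gamma^j$ is the $j$th iterate. Thus $\tau(D)$ is the number of records that must change before $\mathcal G$ allows a probability of $e^{-D}$ to rise to 1.

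For a mechanism $M$ on $n$ records and a database $X$ of $N\ge n$ records, let $M^{\rm sub}(X)$ run $M$ on $n$ records drawn from $X$ uniformly without replacement.

**Theorem 1.1.** *Let $M$ be a $(1,\delta_0)$-DP mechanism on $n$ records from $\{0,1\}^d$, with any output space. Suppose $3\le L\le n$ and $n\delta_0\le e^{-2L}$. For every specification $\mathcal G$ and every*

$$N\ \ge\ 10^4\, n\left(\frac1{\varepsilon_*}+\frac{\tau(Ld)}{L}\right),\tag{1}$$

*there is a mechanism $M'$ on $N$ records that satisfies $\mathcal G$ and has*

$$\mathrm{TV}\big(M'(X),M^{\rm sub}(X)\big)\le 7e^{-L}\qquad\text{for every database }X.$$

On i.i.d. data, $M^{\rm sub}$ has the same output distribution as $M$. So $M'$ solves every estimation, learning, testing, or sampling problem that $M$ solves, up to the stated total variation error.

The table evaluates (1) for $\varepsilon\le1$ (Corollary 3.7). To satisfy several rows with one mechanism, add their costs.

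| Guarantee | Sufficient $N$, up to a constant |
|---|---|
| $(\varepsilon,\delta)$-DP | $\frac n\varepsilon\left(1+\frac{\ln(1/\delta)}{L}\right)$ |
| $(\alpha,\alpha\varepsilon^2)$-Rényi DP for all $1<\alpha\le 2/\varepsilon$ | $\frac n\varepsilon\left(1+\frac{\ln d}{L}\right)$ |
| $\varepsilon^2$-zCDP | $\frac n\varepsilon\left(1+\sqrt{d/L}\right)$ |
| $\varepsilon$-DP | $\frac{nd}\varepsilon$ |

This has three consequences for every statistical task.

* Approximate DP with $\delta_0\ll1/n$ saves at most a factor $O(d)$ over pure DP at $\varepsilon=1$. For a universe of polynomial size, the factor is logarithmic. Equivalently, every pure DP lower bound gives an approximate DP lower bound after division by $O(d)$.
* Approximate DP with $\delta_0\le1/\mathrm{poly}(n,d)$ can be replaced by Rényi DP at a constant-factor cost. The same holds for zCDP when $\delta_0\le 2^{-d}/\mathrm{poly}(n)$ and $n\ge d$.
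* Ordinary subsampling uses $O(n/\varepsilon)$ records to reach $(\varepsilon,\delta_0)$-DP. For polynomially small $\delta_0$, that many records also provide Rényi DP and $\varepsilon d$-DP in the same mechanism.

We prove two limits. First, (1) is optimal up to a constant for every specification whose pairs have $\delta\le\varepsilon$, provided $\ln n\le L\le n/120$ and $d\gtrsim\ln L$ (Theorem 4.1). Second, the best guarantees for an individual task cannot always be combined. There is a task where a pure guarantee and an approximate guarantee each need only $n$ records, but having both needs $\Omega(n\sqrt{d/\ln(1/\delta)})$ (Theorem 4.2).

These results concern sample complexity. Our conversion is not computationally efficient.

### 1.2 Related Work

The closest general result is due to Bun et al. [5]. They convert approximate DP to replicability and back, building on correlated sampling [14]. This reduces $\delta$ for statistical tasks with finite output spaces, at a cost roughly quadratic in $n$. Our cost is linear. Ordinary subsampling [2] reduces $\delta$ only by the factor $n/N$, whereas Theorem 1.1 can reduce it exponentially in $N/n$.

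Purification by post-processing [19], including the folklore method of mixing in a uniform output (see [8]), needs $\delta$ exponentially small in the description length of the output. Our bounds do not depend on the output space. General conversions to pure DP are known in the local model [6]. In the central model the two notions are separated [3, 16], and the gap has been bounded for particular problems such as linear queries [22]. Fitzsimons [12] recently obtained the conjectured square-root rate for pure query release; see also Zou [26]. Applying Theorem 1.1 to private multiplicative weights [15] gives that rate as a black-box consequence, though with worse logarithmic factors.

Our proof uses several existing ideas. Searching over large stable subsets of the input appears in [13, 18, 20]. The recursion defined by $\Gamma$ is, for one pair, the recursion behind optimal partition selection [9]. The distance-penalized maximum in Section 3.1.3 is a relative of the inverse sensitivity mechanism [1] and of the construction in [12]. The $\sqrt d$ and $\ln d$ costs in the table are known for histograms [4, 7]. The new steps are Lemmas 3.1–3.4, which make these devices work for an arbitrary mechanism.

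In a different direction from [17], Wei, Bienstock, and Polychroniadou [25] study the optimality and composition of spherical additive noise.

### 1.3 Organization

Section 2 collects definitions and standard facts. Section 3 constructs the mechanism and proves Theorem 1.1. Section 4 proves the lower bounds, and Section 5 lists open questions. Routine proofs are in the Appendix.

## 2 Preliminaries

Databases have a fixed size, and two databases are neighbors if they differ in at most one position. We write $\mathrm{dist}$ for Hamming distance and $z_+$ for $\max(z,0)$.

**Definition 2.1** ([7, 11, 21]). A mechanism $M$ is *$(\varepsilon,\delta)$-DP* if
$$\Pr[M(X)\in A]\le e^\varepsilon\Pr[M(X')\in A]+\delta$$
for all neighbors $X,X'$ and all events $A$. It is *$\varepsilon$-DP* if this holds with $\delta=0$. It is *$(\alpha,r)$-Rényi DP* if the order-$\alpha$ Rényi divergence between its outputs on neighbors is at most $r$. It is *$\rho$-zCDP* if it is $(\alpha,\alpha\rho)$-Rényi DP for all $\alpha>1$.

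In terms of output densities, $(\varepsilon,\delta)$-DP says that $\int(m_X-e^\varepsilon m_{X'})_+\le\delta$. It implies $\mathrm{TV}(M(X),M(X'))\le\varepsilon+\delta$.

**Definition 2.2.** A *statistical task* is a family of distributions over records, each with a set of acceptable outputs. A mechanism *solves* the task with probability $s$ if, on i.i.d. records from any member of the family, its output is acceptable with probability at least $s$.

The next lemma collects the properties of $\Gamma$ that we need. It is proved in Appendix A.1.

**Lemma 2.3.** *Let $\mathcal G$ be a specification.*

1. *$\Gamma$ is nondecreasing, $\Gamma(p)\ge e^{\varepsilon_*}p$, and $\Gamma^j(sp)\ge s\Gamma^j(p)$ for $s\in[0,1]$.*
2. *If $M$ satisfies $\mathcal G$ and $\mathrm{dist}(X,X')\le j$, then $\Pr[M(X)\in A]\le\Gamma^j(\Pr[M(X')\in A])$.*
3. *The value of $\tau(D)$ for a union of two specifications is at most the sum of their values.*
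4. *The function $\widetilde\Gamma(p)=\inf_{\mathcal G}(e^{\varepsilon/4}p+\delta/8)$ satisfies $\widetilde\Gamma^{11}\ge\Gamma$.*

The remaining two facts are used only for the lower bounds.

**Lemma 2.4** (propose-test-release [10]). *Give each of finitely many candidates a count that changes by at most 1 between neighbors. Let $\Delta$ be the gap between the two largest counts. Release the top candidate if $\Delta+\mathrm{Lap}(2/\varepsilon)>2+(2/\varepsilon)\ln(1/\delta)$, and release $\bot$ otherwise. This is $(\varepsilon,\delta)$-DP.*

**Lemma 2.5** (two-function hypercontractivity [23, Chapter 10]). *Let $u$ be uniform in $\{0,1\}^d$, and obtain $v$ by flipping each bit independently with probability $(1-\rho)/2$, where $\rho\in[0,1]$. Then $\mathbb E[f(u)g(v)]\le\|f\|_{1+\rho}\|g\|_{1+\rho}$ for all real functions $f,g$.*

## 3 Witness Mechanism

This section constructs $M'$ and proves its privacy (Section 3.1) and accuracy (Section 3.2). Section 3.3 derives the table.

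We may assume that $M$ is symmetric in its records, since randomly permuting its input preserves its privacy and does not change $M^{\rm sub}$. There are finitely many inputs $U$, so the distributions $M(U)$ have densities $m_U$ with respect to one measure. We choose these to depend only on the multiset $U$. All inequalities between densities below hold at each output $y$, and we usually omit $y$.

Set

$$D=Ld,\qquad T=\tau(D),\qquad a=\frac{128n}{N},\qquad R=\lfloor L/a\rfloor,\qquad \lambda=3ad .$$

Condition (1) gives $a\le\varepsilon_*/4$ and $a\le L/(72T)$. Together with $L\le n$, this yields

$$a\le\frac{\varepsilon_*}4\le\frac14,\qquad 11T\le R\le\frac N2,\qquad \lambda\le\frac{D}{24T}.\tag{2}$$

For a database $X$ of size $N$ and a set $I$ of positions, let $X_I$ be the records in those positions. The letter $I$ always denotes a set of size $n$. The density of $M^{\rm sub}(X)$ is

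$$\bar m_X=\binom Nn^{-1}\sum_{I}m_{X_I}.$$

### 3.1 Privacy Analysis

It helps to see first why $M^{\rm sub}$ is not enough. If $M$ publishes its input with probability $\delta_0$, then $M^{\rm sub}$ publishes any given record with probability $n\delta_0/N$. We must remove such outputs. However, the bad outputs vary with the pair of neighbors, each database has exponentially many neighbors, and the decision to remove an output can itself leak information. We begin by eliminating the dependence on the pair.

#### 3.1.1 Isolating the Failures

**Lemma 3.1.** *There are nonnegative functions $g_U$ and $b_U$, depending only on the multiset $U$, such that*

$$g_U\le m_U\le g_U+b_U,\qquad \int b_U\le2n\delta_0,$$

*and $g_U\le 8(g_{U'}+b_{U'})$ for all neighbors $U,U'$.*

*Proof.* Let $U^j$ be $U$ with its $j$th record replaced by the fixed record $0^d$. Define

$$g_U=\min\Big(m_U,\ e\min_j m_{U^j}\Big),\qquad b^+_U=\sum_{j=1}^n(m_U-e\,m_{U^j})_+,\qquad b^-_U=\sum_{j=1}^n(m_{U^j}-e\,m_U)_+,$$

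and let $b_U=b_U^++b_U^-$. Each of the $2n$ summands has integral at most $\delta_0$, and $g_U\le m_U\le g_U+b_U^+$.

If $U$ and $U'$ agree outside position $j$, then $U^j=(U')^j$. Therefore

$$g_U\le e\,m_{(U')^j}\le e\,(e\,m_{U'}+b^-_{U'})\le e^2(g_{U'}+b^+_{U'})+e\,b^-_{U'}\le8(g_{U'}+b_{U'}).\qquad\blacksquare$$

We call $g_U$ the good part of $m_U$ and $b_U$ the bad part. For $S\subseteq[N]$, define

$$G_{X,S}=\binom Nn^{-1}\sum_{I\subseteq S}g_{X_I},\qquad B_{X,S}=\binom Nn^{-1}\sum_{I\subseteq S}b_{X_I}.$$

The normalization does not depend on $S$. Hence both functions increase with $S$, and both depend only on the records in $S$. The next lemma bounds the contribution of one record.

**Lemma 3.2.** *Suppose $|S|\ge N/2$ and $B_{X,S}(y)\le G_{X,S}(y)$. Then for every $i\in S$,*

$$G_{X,S}(y)-G_{X,S\setminus\{i\}}(y)\le\frac a2\,G_{X,S}(y).$$

*Proof.* Consider all pairs $(I,I')$ where $i\in I\subseteq S$ and $I'$ is obtained from $I$ by replacing $i$ with an element of $S\setminus I$. Each such $I$ occurs in $|S|-n$ pairs, and each $I'\subseteq S\setminus\{i\}$ occurs in $n$ pairs. Summing Lemma 3.1 over the pairs gives

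$$(|S|-n)\,(G_{X,S}-G_{X,S\setminus\{i\}})\le8n\,(G_{X,S\setminus\{i\}}+B_{X,S\setminus\{i\}})\le16n\,G_{X,S}$$

at $y$. Since $|S|-n\ge N/4$ and $64n/N=a/2$, the claim follows. ∎

#### 3.1.2 Witnesses

Where the good part dominates, deleting a record reduces it only slightly. Deleting a record never increases the bad part. So a large ratio between the two parts survives many deletions.

For $j\in\{0,\dots,R\}$, call $S$ a *$j$-witness for $(X,y)$* if

$$|S|\ge N/2+j\qquad\text{and}\qquad G_{X,S}(y)\ge e^{aj}B_{X,S}(y).$$

Let $h_X^j(y)$ be the largest value of $G_{X,S}(y)$ over $j$-witnesses $S$, or 0 if there are none.

**Lemma 3.3.** *The functions $h_X^j$ have the following properties.*

1. *$h_X^j\le\bar m_X$ for every $j$.*
2. *$h_X^j\le e^a h_{X'}^{j-1}$ for neighbors $X,X'$ and $1\le j\le R$.*
3. *$\int h_X^R\ge1-4e^{-L}$.*

*Proof.* The first claim follows from $G_{X,S}\le G_{X,[N]}\le\bar m_X$.

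For the second, let $X$ and $X'$ agree outside position $i$. Let $S$ be a $j$-witness for $(X,y)$, and put $S'=S\setminus\{i\}$. The databases agree on $S'$. By Lemma 3.2, or trivially if $i\notin S$,

$$G_{X',S'}=G_{X,S'}\ge(1-a/2)\,G_{X,S}\ge e^{-a}G_{X,S}\ge e^{a(j-1)}B_{X,S}\ge e^{a(j-1)}B_{X',S'}$$

at $y$. Also $|S'|\ge N/2+j-1$. Thus $S'$ is a $(j-1)$-witness for $(X',y)$ with value at least $e^{-a}G_{X,S}(y)$.

For the third, recall that $R\le N/2$ and $aR\le L$. So $[N]$ is an $R$-witness wherever $G_{X,[N]}\ge e^LB_{X,[N]}$. At every output, therefore,

$$h_X^R\ge G_{X,[N]}-e^LB_{X,[N]}\ge\bar m_X-(1+e^L)B_{X,[N]}.$$

Integrate and use $\int B_{X,[N]}\le2n\delta_0\le2e^{-2L}$. ∎

#### 3.1.3 A Pure Floor

Lemma 3.3 compares each level with the level below it, so it says nothing about level 0. For that level we use

$$F_X=\max_{X'}\ e^{-\lambda\,\mathrm{dist}(X,X')}\,h^0_{X'},$$

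where $X'$ ranges over all databases of size $N$. By construction and the triangle inequality,

$$F_X\ge h_X^0,\qquad F_X\le e^\lambda F_{X'}\quad\text{for neighbors }X,X'.\tag{3}$$

The difficulty is to bound the mass of $F_X$. A union bound over databases would require $\lambda$ to be of order $d$, but ours is of order $dn/N$. The saving comes from Lemma 3.2: an output with a witness gets half of its good density from subsamples that contain few of the changed records.

**Lemma 3.4.** *For every $X$, $\int F_X\le3$.*

*Proof.* Fix $X$. Let $\mathcal N_k(U)$ be the set of multisets obtainable from $U$ by at most $k$ replacements. A replacement is specified by an old value and a new value, which may be equal. Hence $|\mathcal N_k(U)|\le4^{dk}$. The function

$$E_k=\binom Nn^{-1}\sum_I\ \sum_{U\in\mathcal N_k(X_I)}m_U$$

therefore has integral at most $4^{dk}$.

Take any $X'$. Let $J$ be the set of positions where it differs from $X$, and let $k=\lfloor a|J|\rfloor$. Let $S$ be a 0-witness for $(X',y)$. By Lemma 3.2, at $y$,

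$$\binom Nn^{-1}\sum_{I\subseteq S}|I\cap J|\ g_{X'_I}=\sum_{i\in J\cap S}\big(G_{X',S}-G_{X',S\setminus\{i\}}\big)\le\frac{a|J|}2\,G_{X',S}.$$

Since $k+1>a|J|$, the sets with $|I\cap J|\ge k+1$ contribute at most half of $G_{X',S}(y)$. Each remaining set has $X'_I\in\mathcal N_k(X_I)$ and $g_{X'_I}\le m_{X'_I}$. It follows that $G_{X',S}(y)\le2E_k(y)$, and so $h^0_{X'}\le2E_k$.

We also have $\lambda|J|=3da|J|\ge3dk$. Because $E_k$ does not depend on $X'$, we conclude that $F_X\le2\sum_{k\ge0}e^{-3dk}E_k$. Thus

$$\int F_X\le2\sum_{k\ge0}(4/e^3)^{dk}\le\frac{2}{1-1/5}<3.\qquad\blacksquare$$

#### 3.1.4 Overall Algorithm

We combine the levels using weights that grow as quickly as the specification allows, with some slack for normalization.

> **Algorithm 1: WitnessMechanism**
>
> 1. **Input:** mechanism $M$; specification $\mathcal G$; parameter $L$; database $X$ of size $N$.
> 2. For $j=0,\dots,R$, set $w_j=\min\big(1,\widetilde\Gamma^{\,j}(e^{-D})\big)$, with $\widetilde\Gamma$ from Lemma 2.3.
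> 3. Set $\phi_X=\max\big(w_0F_X,\ w_1h_X^1,\ \dots,\ w_Rh_X^R\big)$ and $Z_X=\int\phi_X$.
> 4. Return a sample from the density $\phi_X/Z_X$.

Call this mechanism $M'$. Since $R\ge11T$, Lemma 2.3 gives $w_R=1$. Hence $h_X^R\le\phi_X\le\bar m_X+e^{-D}F_X$. Lemmas 3.3 and 3.4 then give

$$\tfrac12\le1-4e^{-L}\le Z_X\le1+3e^{-L}.\tag{4}$$

**Lemma 3.5.** *$M'$ satisfies $\mathcal G$.*

*Proof.* Fix $(\varepsilon,\delta)\in\mathcal G$ and neighbors $X,X'$. We bound each term in the maximum that defines $\phi_X$.

First let $j\ge1$. We have $w_j\le e^{\varepsilon/4}w_{j-1}+\delta/8$. We also have $w_{j-1}h^{j-1}_{X'}\le\phi_{X'}$, using (3) when $j=1$. By Lemma 3.3 and $a\le\varepsilon/4$,

$$w_jh_X^j\le e^{\varepsilon/4+a}\,w_{j-1}h_{X'}^{j-1}+\frac\delta8\,\bar m_X\le e^{\varepsilon/2}\phi_{X'}+\frac\delta8\,\bar m_X.$$

For the term $w_0F_X$ there are two cases.

*Case 1: $\varepsilon\ge2\lambda$.* Then (3) gives $w_0F_X\le e^{\varepsilon/2}\phi_{X'}$.

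*Case 2: $\varepsilon<2\lambda$.* Then $\varepsilon T\le D/4$ by (2). Using this one pair at each step of the iteration shows

$$1\le\Gamma^T(e^{-D})\le e^{\varepsilon T}(e^{-D}+T\delta).$$

Since $D\ge3$, it follows that

$$T\delta\ge e^{-D/4}-e^{-D}\ge\tfrac12e^{-D/4}\ge De^{-D}.$$

By (3), $F_{X'}\ge(1-\lambda)F_X$, so $w_0F_X\le\phi_{X'}+\lambda w_0F_X$. By Lemma 3.4 and (2), the last term has integral at most

$$3\lambda e^{-D}\le \frac{De^{-D}}{8T}\le\frac\delta8.$$

In both cases, taking the maximum over the terms and integrating over an event $A$ gives

$$\int_A\phi_X\le e^{\varepsilon/2}\int_A\phi_{X'}+\frac\delta4.\tag{5}$$

It remains to normalize. Apply (5) to the whole output space with $X$ and $X'$ exchanged. Together with (4), this gives $Z_{X'}/Z_X\le e^{\varepsilon/2}+\delta/2$. Write $p'=\Pr[M'(X')\in A]$. Dividing (5) by $Z_X$ yields

$$\Pr[M'(X)\in A]\le e^{\varepsilon/2}p'\Big(e^{\varepsilon/2}+\frac\delta2\Big)+\frac\delta2 .$$

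If $e^{\varepsilon/2}p'\le1$, the right side is at most $e^\varepsilon p'+\delta$. Otherwise $e^\varepsilon p'>1$, and the required inequality is trivial. ∎

### 3.2 Accuracy

**Lemma 3.6.** *For every $X$, $\mathrm{TV}(M'(X),M^{\rm sub}(X))\le7e^{-L}$.*

*Proof.* By (4), the densities $\phi_X/Z_X$ and $\bar m_X$ are both at least $h_X^R/(1+3e^{-L})$. This common part has mass at least $(1-4e^{-L})/(1+3e^{-L})\ge1-7e^{-L}$. ∎

Lemmas 3.5 and 3.6 prove Theorem 1.1.

If the output space $\mathcal Y$ is finite, then $Ld$ in (1) may be replaced by $D=L+\ln|\mathcal Y|$. To see this, use counting measure and take $F_X\equiv1$. The floor $w_0F_X$ then has mass $e^{-L}$ and does not depend on $X$, and the rest of the proof is unchanged.

### 3.3 Standard Guarantees

**Corollary 3.7.** *Under the hypotheses of Theorem 1.1, each guarantee in the table in Section 1.1 is achievable with the stated number of records. Any combination of them is achievable with the sum of those numbers.*

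*Proof.* For $\mathcal G=\{(\varepsilon,0)\}$ we have $\tau(D)=\lceil D/\varepsilon\rceil$. For $\mathcal G=\{(\varepsilon,\delta)\}$, the first step reaches $\delta$, so $\tau(D)\le1+\lceil\ln(1/\delta)/\varepsilon\rceil$.

For the other two rows, use

$$\mathcal G_\psi=\big\{(\varepsilon\psi(u),\ \varepsilon e^{-u}):u\ge1\big\}$$

with $\psi(u)=u$ for Rényi DP and $\psi(u)=\sqrt u$ for zCDP. Lemma A.1 shows that these have $\tau(D)=O(\ln(D)/\varepsilon)$ and $\tau(D)=O(\sqrt D/\varepsilon)$, respectively. Lemma A.2 shows that they imply the stated guarantees once $\varepsilon$ is multiplied by a small constant. Substitute $D=Ld$ in (1). Combinations follow from part 3 of Lemma 2.3. ∎

For example, let $\delta_0=e^{-2L}/n$ with $L\ge\ln(nd)$. The first two rows then cost $O(n/\varepsilon)$ at $\delta=\delta_0$. The pair $(\varepsilon d,0)$ has $\tau(Ld)=\lceil L/\varepsilon\rceil$, so it costs the same. Thus one mechanism on $O(n/\varepsilon)$ records is $(\varepsilon,\delta_0)$-DP, Rényi DP, and $\varepsilon d$-DP.

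## 4 Lower Bounds

We first show that (1) cannot be improved in general (Section 4.1). We then show that two separately achievable guarantees may not be achievable together (Section 4.2).

### 4.1 Tightness

The following bound applies to every mechanism that solves the task, whether or not it tries to simulate the original one.

**Theorem 4.1.** *Let $L\ge3$ be an integer with $\ln n\le L\le n/120$, and let $2^d\ge10^4L^2$. Let $\mathcal G$ be a specification whose pairs all have $\delta\le\varepsilon$. There is a statistical task on $d$-bit records with the following properties.*

1. *A $(1,e^{-2L}/n)$-DP mechanism solves it with probability $0.99$ from $n$ records.*
2. *Every mechanism that satisfies $\mathcal G$ and solves it with probability $3/4$ uses*
$$N=\Omega\left(n\Big(\frac1{\varepsilon_*}+\frac{\tau(Ld)}L\Big)\right)$$
*records, where the constant is absolute.*

*Proof.* The task depends on which term is larger.

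*Case 1: $\tau(Ld)/L<2/\varepsilon_*$.* The task is to distinguish two distributions. Under the first, every record is blank. Under the second, each record is marked with probability $40/n$ and is otherwise blank.

Add $\mathrm{Lap}(1)$ noise to the number of marked records and compare the result with 10. This is 1-DP, and by a Chernoff bound it errs with probability at most $e^{-5}+e^{-10}<0.01$.

Under $\mathcal G$, changing one record moves the output by at most $2\varepsilon_*$ in total variation. The expected number of marked records is $40N/n$. Success probability $3/4$ therefore requires $80\varepsilon_*N/n\ge1/2$.

*Case 2: $\tau(Ld)/L\ge2/\varepsilon_*$.* Let $\mathbb F$ be the field of size $Q=2^{\lfloor(d-1)/2\rfloor}$. The hypothesis on $d$ gives $Q\ge30L$ and $Q\ge e^{d/4}$. Let $p=120L/n$.

The task is to identify a polynomial $f$ over $\mathbb F$ of degree less than $L$. With probability $p$, a record is $(x,f(x))$ for a uniform $x\in\mathbb F$. Otherwise it is blank. These records fit in $d$ bits.

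For the upper bound, give each polynomial the count of records that lie on its graph. Apply Lemma 2.4 with $\varepsilon=1$ and $\delta=e^{-2L}/n$. Since $\ln n\le L$, the threshold is at most $2+6L$.

Until $15L$ distinct values of $x$ have appeared, each record supplies a new value with probability at least $p/2$. Since $np/2=60L$, a Chernoff bound shows that $15L$ distinct values appear with probability at least $0.999$. Any other polynomial agrees with $f$ at fewer than $L$ points. The gap is then at least $14L\ge2+6L+20$, so the mechanism succeeds with probability at least $0.99$.

For the lower bound, write $D=Ld$. There are $Q^L\ge e^{D/4}$ polynomials, so some $f$ is output with probability at most $p_0=e^{-D/4}$ on the all-blank database. A sample for this $f$ has at most $j=\lfloor4Np\rfloor$ nonblank records with probability at least $3/4$. Hence some database within distance $j$ of the all-blank database produces $f$ with probability at least $1/2$. Lemma 2.3 gives $\Gamma^j(p_0)\ge1/2$.

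By part 1 of that lemma, every $z\le p_0$ satisfies

$$\Gamma^j(z)\ge \frac z{2p_0}\ge e^{D/8}z.$$

Starting from $e^{-D}$, six blocks of $j$ steps therefore reach at least $p_0$. A seventh block reaches $1/2$, and at most $2/\varepsilon_*$ further steps reach 1. Thus

$$\tau(D)\le7j+\frac2{\varepsilon_*}\le\frac{3360\,NL}{n}+\frac{\tau(D)}3,$$

which gives $N=\Omega(n\tau(D)/L)$. ∎

In particular, pure DP can require $\Omega(nd/\varepsilon)$ records even when $\delta_0$ is exponentially small in $n$.

### 4.2 Combining Two Mechanisms

Suppose that a task already has both a good pure mechanism and a good approximate mechanism. The example of [17] suggests that one mechanism might do as well as both. This fails in general.

**Theorem 4.2.** *There is a constant $C$ for which the following holds. Let $0<\varepsilon_1\le1$, $0<\delta\le1/10$, and $d\ge C\ln(1/\delta)$. Put $p=\sqrt{\ln(1/\delta)/d}$ and $\varepsilon=p\varepsilon_1$, and suppose $\delta\le\varepsilon$. There is a statistical task on $(d+1)$-bit records with the following properties.*

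1. *An $\varepsilon_1$-DP mechanism solves it with probability $0.99$ from $O(d/\varepsilon_1)$ records.*
2. *An $(\varepsilon,\delta)$-DP mechanism does the same.*
3. *Every mechanism with both guarantees that solves it with probability $3/4$ uses $\Omega\big(\frac d{\varepsilon_1}\sqrt{d/\ln(1/\delta)}\big)$ records.*

*Proof.* The unknowns are strings $u,v\in\{0,1\}^d$ at Hamming distance at most $d/10$. With probability $p$, a record is the whole string $v$. Otherwise it is a pair $(i,u_i)$ for a uniform $i\in[d]$. The task is to output a string within distance $d/10$ of $u$.

*Upper bounds.* Let $n$ be a large constant multiple of $d/\varepsilon_1$.

The pure mechanism adds $\mathrm{Lap}(2/\varepsilon_1)$ noise to the count of each pair $(i,b)$ and takes the noisy majority for each $i$. Each bit is wrong with probability at most $10^{-3}$, so Markov's inequality gives the first claim.

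The approximate mechanism applies Lemma 2.4 to the counts of whole strings. The expected count of $v$ is $np$, a large multiple of $\ln(1/\delta)/\varepsilon$, and all other counts are zero. So it outputs $v$ with probability at least $0.99$.

*Lower bound.* Draw $(u,v)$ as in Lemma 2.5 with $\rho=0.9$. For large $C$, their distance is at most $d/10$ with probability at least $0.99$. Suppose a mechanism on $N$ records has both guarantees and solves the task with probability $3/4$.

Let $\Pi$ list the type of each record and the index $i$ of each pair. It is independent of $(u,v)$. Let $W$ consist of $\Pi$ and the output. The output is within $d/10$ of $u$ with probability at least $0.7$, while a fixed Hamming ball of that radius has measure at most $e^{-0.32d}$. Fano's inequality therefore gives $I(u;W)\ge d/5$, where information is measured in nats.

Each privacy guarantee bounds one conditional information. Given $u$ and $\Pi$, changing $v$ changes only the whole-string records, whose expected number is $pN$. Group privacy for the pure guarantee gives

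$$I(v;W\mid u)\le\varepsilon_1pN=\varepsilon N.$$

Given $v$, the bits of $u$ are independent, so

$$I(u;W\mid v)\le\sum_iI(u_i;W\mid v,u_{-i}).$$

Condition also on $\Pi$, and let $N_i$ be the number of pairs with index $i$. By the approximate guarantee, flipping $u_i$ moves the output by at most $2\varepsilon N_i$ in total variation. The information carried by a binary input is at most the total variation distance between its two output distributions. Hence $I(u;W\mid v)\le2\varepsilon N$.

Finally, Lemma A.3, the entropy form of Lemma 2.5, gives

$$\frac d{50}\le(1-\rho)\,I(u,v;W)\le I(u;W\mid v)+I(v;W\mid u)\le3\varepsilon N.$$

Thus $N\ge d/(150\varepsilon)$, as claimed. ∎

## 5 Discussion

We close with three questions that our results leave open.

**Computation.** Algorithm 1 evaluates the densities of $M$ and maximizes over exponentially many subsets and databases. It shows that the stronger guarantees are statistically available, but it does not sample them efficiently. It would be useful to identify broad classes of mechanisms with efficient upgrades. We have also made no effort to optimize the constant in (1).

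**Subsampling.** We simulate $M$ on a random subsample. This loses nothing for statistical tasks, but it adds sampling error when the goal is a function of one fixed database. The theorem also treats every starting guarantee with $\varepsilon\le1$ alike, so it gains nothing from a smaller initial $\varepsilon$.

**Structure.** The $\ell_2$ mechanism gets a better pure guarantee than a general conversion can promise, and Theorem 4.2 shows that combining a task's best guarantees requires some structure. For additive mechanisms it suffices to add both noises. We do not know whether an arbitrary pure mechanism and an arbitrary approximate mechanism for the same linear queries can always be combined with only a constant-factor loss.

## A Appendix

### A.1 Omitted Proofs From Preliminaries

*Proof of Lemma 2.3.* Each map $p\mapsto e^\varepsilon p+\delta$ is nondecreasing and is at least $e^{\varepsilon_*}p$. Its value at $sp$ is at least $s$ times its value at $p$. These properties pass to infima, and iterating gives part 1. Part 2 follows by induction along a path of neighbors.

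For part 3, the union has $\Gamma=\min(\Gamma_1,\Gamma_2)$, so each step of its iteration applies $\Gamma_1$ or $\Gamma_2$. Among $\tau_1(D)+\tau_2(D)$ steps, some $\Gamma_i$ is applied at least $\tau_i(D)$ times. The other steps never decrease the value, so by monotonicity the value reaches 1.

For part 4, $\widetilde\Gamma^{11}(p)$ is the infimum of the compositions of eleven maps $z\mapsto e^{\varepsilon_i/4}z+\delta_i/8$, evaluated at $p$. Put $A=\frac14\sum_i\varepsilon_i$ and $B=\frac18\sum_i\delta_i$. The composition is at least $e^Ap+B$. At most three indices have $\varepsilon_i>A$, and at most seven have $\delta_i>B$. Some index has neither property, and for that index

$$e^Ap+B\ge e^{\varepsilon_i}p+\delta_i\ge\Gamma(p).\qquad\blacksquare$$

*Proof of Lemma 2.4.* Break ties in a fixed order. The gap has sensitivity 2. If two neighbors have the same top candidate, their outputs are the same post-processing of an $\varepsilon$-DP Laplace mechanism. Otherwise both gaps are at most 2, and each database gives an output other than $\bot$ with probability at most $\delta/2$. ∎

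### A.2 Omitted Proofs From Standard Guarantees

**Lemma A.1.** *Let $\varepsilon\le1$ and $D\ge3$. The specification $\mathcal G_\psi$ has $\tau(D)=O(\ln(D)/\varepsilon)$ when $\psi(u)=u$, and $\tau(D)=O(\sqrt D/\varepsilon)$ when $\psi(u)=\sqrt u$.*

*Proof.* Let $p=e^{-v}$ with $v>0$, and put $u_0=\max(1,v/2)$. A pair with $u\ge u_0$ multiplies $p$ by at least $e^{\varepsilon\psi(u_0)}$. If $1\le u<u_0$, then $u_0=v/2$, and the pair maps $p$ to at least

$$p+\varepsilon e^{-v/2}=p\,(1+\varepsilon e^{u_0})\ge p\,e^{\varepsilon u_0}\ge p\,e^{\varepsilon\psi(u_0)}.$$

Here we used $e^{\varepsilon x}\le1+\varepsilon(e^x-1)$, which follows from convexity.

So each application of $\Gamma$ lowers $v$ by at least $\varepsilon\psi(u_0)$. For $i\ge1$, the iteration spends at most $1+2^i/(\varepsilon\psi(2^{i-1}))$ steps with $v\in(2^i,2^{i+1}]$. It spends at most $1+2/\varepsilon$ steps with $v\in(0,2]$. Summing over $2^i<D$ gives both bounds. ∎

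**Lemma A.2.** *There are constants $c,C>0$ such that the following holds for $\varepsilon\le c$. A mechanism satisfying $\mathcal G_\psi$ is $(\alpha,C\alpha\varepsilon^2)$-Rényi DP for $1<\alpha\le1+c/\varepsilon$ when $\psi(u)=u$, and for all $\alpha>1$ when $\psi(u)=\sqrt u$.*

*Proof.* Let $P,P'$ be the output distributions on two neighbors. Letting $u\to\infty$ shows that they are mutually absolutely continuous. Let $\ell=\ln(dP/dP')$ be the privacy loss.

Fix $u\ge1$, and put $t=\varepsilon\psi(u)$ and $A=\{\ell>2t\}$. Then

$$P(A)\le e^tP'(A)+\varepsilon e^{-u}\le e^{-t}P(A)+\varepsilon e^{-u}.$$

Since $1-e^{-t}\ge\varepsilon/2$, we get $P(A)\le2e^{-u}$. By symmetry,

$$P(\ell<-2t)\le P'(\ell<-2t)\le2e^{-u}.$$

Hence $P(|\ell|>2\varepsilon\psi(u))\le4e^{-u}$ for all $u\ge1$.

Thus $\ell/\varepsilon$ is sub-exponential when $\psi(u)=u$ and sub-Gaussian when $\psi(u)=\sqrt u$, with an absolute constant norm. The standard moment generating function bounds [24, Propositions 2.5.2 and 2.7.1] give

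$$\ln\mathbb E_P\,e^{s(\ell-\mathbb E_P\ell)}=O(s^2\varepsilon^2).$$

This holds for $|s|\le c/\varepsilon$ in the first case and for all $s$ in the second. Also $\mathbb E_Pe^{-\ell}=1$, so for small $c$,

$$\mathbb E_P\ell=\mathbb E_P[e^{-\ell}-1+\ell]\le\mathbb E_P[\ell^2e^{|\ell|}]=O(\varepsilon^2).$$

The Rényi divergence of order $1+s$ is therefore $s^{-1}\ln\mathbb E_Pe^{s\ell}=O((1+s)\varepsilon^2)$. ∎

### A.3 Omitted Proofs From Lower Bounds

The following consequence of hypercontractivity is standard.

**Lemma A.3.** *For $(u,v)$ as in Lemma 2.5 and any jointly distributed $W$,*

$$(1-\rho)\,I(u,v;W)\le I(u;W\mid v)+I(v;W\mid u).$$

*Proof.* Let $\pi$ be the distribution of $(u,v)$, and let $\nu$ be any distribution on pairs of strings. Choose $f,g\ge0$ so that $f^{1+\rho}$ and $g^{1+\rho}$ are the densities of the marginals $\nu_u$ and $\nu_v$ relative to the uniform distribution. Lemma 2.5 gives $\mathbb E_\pi[f(u)g(v)]\le1$. By Jensen's inequality,

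$$\frac{\mathrm{KL}(\nu_u\|\pi_u)+\mathrm{KL}(\nu_v\|\pi_v)}{1+\rho}=\mathbb E_\nu\ln\big(f(u)g(v)\big)\le\mathrm{KL}(\nu\|\pi)+\ln\mathbb E_\pi[f(u)g(v)]\le\mathrm{KL}(\nu\|\pi).$$

Take $\nu$ to be the posterior given $W$ and average over $W$. This gives

$$I(u;W)+I(v;W)\le(1+\rho)\,I(u,v;W).$$

The claim now follows from the chain rule identity

$$I(u;W\mid v)+I(v;W\mid u)=2I(u,v;W)-I(u;W)-I(v;W).\qquad\blacksquare$$
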